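# Distribution-Free Fourier Sparsity Testing at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution-free tester for Fourier sparsity must reject a function $f:\mathbb F_2^n\to\mathbb R$ that differs from every $s$-Fourier-sparse function by more than $\varepsilon$ on more than a $\delta$ fraction of an unknown distribution. Ghosh and Roy recently gave such a tester with polynomial query complexity independent of $n$. It is required to accept only exactly sparse functions, although rounding alone can destroy sparsity.

We ask how accurate the function values must be. Suppose the tester must also accept every function within $\eta$ of an $s$-sparse one at all points, and put $\kappa=\varepsilon/\eta$. Under the uniform distribution, we show that $\widetilde O(s^3/\delta)$ queries suffice even at $\kappa=1$. The distribution-free problem has two thresholds. Dimension-free testers exist for all $s$ and $\delta$ if and only if $\kappa\ge3$, and their cost becomes polynomial at $\kappa\approx\sqrt s$. In between, for constant $\delta$, the query complexity lies between $2^{\Omega(s/\kappa^2)}$ and $\mathrm{poly}(s)\,2^{O(s\log\kappa/\kappa^2)}$. The logarithm separating the exponents is the gap between the Gilbert–Varshamov and linear programming bounds for balanced codes.

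## 1 Introduction

Many functions on the Boolean cube have short descriptions in the Fourier basis. Any $f:\mathbb F_2^n\to\mathbb R$ has an expansion

$$f(x)=\sum_{\alpha\in\mathbb F_2^n}\widehat f(\alpha)(-1)^{\langle\alpha,x\rangle},$$

and $f$ is *$s$-sparse* if at most $s$ coefficients are nonzero. Cut functions and shallow decision trees are standard examples, and their sparsity is what allows them to be learned from queries [Kushilevitz and Mansour, 1993, Stobbe and Krause, 2012].

Property testing asks whether sparsity can be checked at a cost independent of $n$. Under the uniform distribution, Gopalan et al. [2011] did this for Hamming distance, and Yaroslavtsev and Zhou [2020] and Ghosh and Roy [2025] for Euclidean distance. Ghosh and Roy [2026] then moved to the distribution-free model [Halevy and Kushilevitz, 2007]. They call $f$ far from $g$ when $|f-g|>\varepsilon$ with probability more than $\delta$ under an unknown distribution. Their tester uses $\widetilde O(s^4/(\delta^4\varepsilon^8))$ queries and $\widetilde O(1/\delta)$ samples, so an unknown distribution costs only a polynomial factor.

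However, their problem treats small discrepancies asymmetrically. A discrepancy below $\varepsilon$ does not count towards rejection, yet any discrepancy at all voids the guarantee of acceptance. A sparse function whose values have been rounded is in general no longer sparse.

Testing with inexact values goes back to Gemmell et al. [1991] and Ergün et al. [2001]. For low-degree and sparse polynomials on $\mathbb R^n$, Arora et al. [2023, 2026] give testers that work when the oracle error is sufficiently small. The closest phenomenon to ours occurs in misspecified linear models. With $d$ known features, finding a near-optimal action can take exponentially many queries unless the model error may be amplified by about $\sqrt d$ [Du et al., 2020, Lattimore et al., 2020]. This does not imply hardness of testing: with known features and constant $\delta$, one can simply fit $O(d)$ samples. We know of no earlier work on the precision that distribution-free Fourier sparsity testing requires.

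### 1.1 $(\eta,\varepsilon,\delta)$-Distribution-Free $s$-Fourier Sparsity Tester

**Input:** Parameters $0<\eta\le\varepsilon$ and $\delta\in(0,1)$, an oracle for $f:\mathbb F_2^n\to\mathbb R$, and independent samples from an unknown distribution $D$.

**Goal:** Decide, with probability at least $2/3$, which of the following holds.

- **(YES)** Some $s$-sparse $g$ satisfies $\|f-g\|_\infty\le\eta$.
- **(NO)** Every $s$-sparse $g$ satisfies $\Pr_{x\sim D}[|f(x)-g(x)|>\varepsilon]>\delta$.

**Complexity measure:** We count queries and samples. A tester is *dimension-free* if both counts are bounded independently of $n$.

**Remark 1.** By scaling, the problem depends on $\eta$ and $\varepsilon$ only through the *precision ratio* $\kappa=\varepsilon/\eta$. We do not assume the normalisation $\mathbb E f^2=1$ of Ghosh and Roy [2026]. Remark 3 shows that it would not remove the exponential lower bound.

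### 1.2 Our Contribution

The complexity is governed by how well a sparse function can imitate a point mass. All logarithms are binary.

**Definition 1 (Spike dimension).** An *$(s,\lambda)$-spike* is an $s$-sparse $h:\mathbb F_2^k\to\mathbb R$ with $h(0)>\lambda$ and $|h(x)|\le1$ for all $x\ne0$. Let $K(s,\lambda)$ be the supremum of the dimensions $k\ge 0$ in which one exists.

**Theorem 1 (Upper bound).** *For $\kappa\ge3$ there is a nonadaptive tester that always accepts YES instances, draws $O(1/\delta)$ samples, and makes*

$$O\Big(2^{K(2s,\,(\kappa-1)/2)}\,\big(s^3+1/\delta\big)\Big)$$

*queries.*

**Theorem 2 (Lower bound).** *There is an absolute constant $n_0$ with the following property. Let $\kappa\ge1$, $\delta\le1/3$ and $n\ge\max\{s,n_0\}$. Every tester that draws at most $n/(10\log n)$ samples, even an adaptive one with two-sided error, makes at least*

$$\tfrac1{10}\,2^{\min\{K(s,\,\kappa-1),\ \lfloor n/2\rfloor\}}$$

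*queries.*

The exponents in the two theorems are values of the same function, at arguments differing by a factor of two. The constant $3$ in Theorem 1 comes from a triangle inequality, and it turns out to be optimal.

**Theorem 3 (Threshold at three).** *For every $\kappa\in[1,3)$ there are $s$ and $\delta>0$ such that, for all large $n$, every tester draws more than $n/2$ samples or makes more than $2^{n/2}$ queries.*

Neither obstruction is present under the uniform distribution.

**Theorem 4 (Uniform distribution).** *If $D$ is uniform, then for every $\kappa\ge1$ there is a nonadaptive tester that always accepts YES instances and makes $O(s^2(s+\log(1/\delta))/\delta)$ queries.*

Together with the estimates for $K$ in Lemma 1, Theorems 1–3 give the following picture.

| Precision ratio | Queries of a dimension-free, distribution-free tester |
|---|---|
| $1\le\kappa<2$ | no such tester, for any $s\ge1$ and $\delta\le 1/3$ |
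| $2\le\kappa<3$ | no such tester, for some $s$ and $\delta$ |
| constant $\kappa\ge3$ | $2^{\Theta(s)}$ at $\delta=1/3$ |
| $3\le\kappa<1+4\sqrt s$ | between $2^{\Omega(s/\kappa^2)}$ and $\mathrm{poly}(s)\,2^{O(s\log\kappa/\kappa^2)}$ at $\delta=1/3$ |
| $\kappa\ge1+4\sqrt s$ | $O(s^4+s/\delta)$ |

So at finite precision, the uniform and distribution-free problems are exponentially separated. Polynomial query complexity requires $\kappa=\Omega(\sqrt{s/\log s})$. In other words, $(\frac12+o(1))\log s$ bits of precision beyond $\varepsilon$ are necessary and sufficient.

The last row also solves the exact problem of Ghosh and Roy [2026], with no dependence on $\varepsilon$ and linear dependence on $1/\delta$. Our bounds concern queries and samples only. The testers search exhaustively over spectra and do not run in time polynomial in $s$.

### 1.3 Organization

Section 2 fixes notation and states two elementary lemmas. Section 3 outlines the arguments. Section 4 gives the testers and Section 5 the lower bounds. The four lemmas are proved in the appendix.

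## 2 Background

Write $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$ and $\|\widehat f\|_1=\sum_\alpha|\widehat f(\alpha)|$. On whichever cube is under discussion, $U$ is the uniform distribution and $\mathcal P_s$ is the class of $s$-sparse functions. Composing with an affine map does not increase sparsity. In particular, $(s,\lambda)$-spikes exist in every dimension $k\le K(s,\lambda)$.

**Definition 2 (Error distance, after Ghosh and Roy [2026]).** For $t\ge0$, let

$$\operatorname{dist}^t_D(f,g)=\Pr_{x\sim D}[|f(x)-g(x)|>t],\qquad \operatorname{dist}^t_D(f,\mathcal P_s)=\min_{g\in\mathcal P_s}\operatorname{dist}^t_D(f,g).$$

**Lemma 1.** *If $\lambda<1$, then $K(s,\lambda)=\infty$. If $\lambda\ge1$, then*

$$\max\Big\{\lfloor\log s\rfloor,\ \frac{s}{8\lambda^2}-2\Big\}\ \le\ K(s,\lambda)\ \le\ \min\Big\{s,\ \frac{24s\log(2\lambda)}{\lambda^2}+\log(2s)\Big\}.$$

*If $\lambda^2\ge2s$, then $2^{K(s,\lambda)}<2s$.*

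These estimates use known methods: the Gilbert–Varshamov argument and the powering argument of Alon [2009].

**Lemma 2.** *Fix $\varphi:\mathbb F_2^r\to\mathbb R$ and $t\ge0$. As $g$ ranges over $\mathcal P_s$, there are at most $2^{(2r+3)s}$ distinct sets $\{x:|\varphi(x)-g(x)|>t\}$.*

By Lemma 2 and a union bound, checking consistency on $O(ns/\delta)$ samples solves the problem for every $\kappa\ge1$. Some restriction on the number of samples is therefore needed in Theorems 2 and 3.

## 3 Proof Sketch

**The tester.** Like Halevy and Kushilevitz [2007] and Ghosh and Roy [2026], we first test under $U$ and then check each sample locally. If the first stage is likely to pass, some sparse $g^\star$ is within $\eta$ of $f$ almost everywhere. The second stage looks for a sparse fit to $f$ on a random affine subspace through a sample $x$. If $|f(x)-g^\star(x)|>\varepsilon$, the rescaled difference between such a fit and $g^\star$ is a spike. We choose the subspace too large to carry one.

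**The uniform stage.** Locating the heavy coefficients of $f$ does not suffice, because the oracle error can cancel coefficients of the underlying sparse function. We instead show that every sparse fit on a random subspace of dimension $\mathrm{poly}(s)$ lifts to an almost equally good fit on the whole cube. The lift is guided by the spectra of the level sets of $f$, so it loses nothing in $\eta$.

**The exponential lower bound.** Multiply a spike by a random character and round its small values to zero. The result is a character on a hidden subspace and zero elsewhere. We place $D$ on that subspace. A tester with few queries finds no nonzero value outside the span of its samples, and on such spans a randomly labelled set can imitate a character.

**The constant three.** We construct a sparse $g_0(z,w)$ with values in $\{0,2B(z)\}$, where the Boolean function $B$ has no sparse approximation. With $\eta=1$, the oracle may answer $B(z)$ almost everywhere, which hides $w$. On the support of $D$ it may answer $3B(z)$. A sparse function with no access to $w$ must then err by almost $3$.

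## 4 The Algorithm

We begin with the lifting lemma. It is in the spirit of the random-restriction results of Hatami and Lovett [2013] and uses the linear hashing of Gopalan et al. [2011]. It makes no assumption on the range of $f$.

**Notation.** For $\beta\in(0,1)$, set $M=\lceil2^{s+4}/\beta\rceil$ and $r=\lceil16(s+1)\log M\rceil$.

**Lemma 3.** *Let $n\ge r+10$, let $f:\mathbb F_2^n\to\mathbb R$, and let $Y:\mathbb F_2^r\to\mathbb F_2^n$ be a uniformly random linear map. With probability at least $0.99$,*

$$\operatorname{dist}^\eta_U(f,\mathcal P_s)\le\operatorname{dist}^\eta_U(f\circ Y,\mathcal P_s)+\beta/2.$$

> **Algorithm 1: UNIFORM-FIT$(\beta)$**
>
> 1. If $n<r+10$, reset $r\leftarrow n$ and let $Y$ be the identity. Otherwise choose a uniformly random linear map $Y:\mathbb F_2^r\to\mathbb F_2^n$.
> 2. Draw $R=\lceil2((2r+3)s+5)/\beta\rceil$ independent uniform points $w_i\in\mathbb F_2^r$, and query each $f(Yw_i)$.
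> 3. Accept if and only if some $s$-sparse $g$ on $\mathbb F_2^r$ has $|f(Yw_i)-g(w_i)|\le\eta$ for all $i$.

*Proof of Theorem 4.* If $g\in\mathcal P_s$ and $\|f-g\|_\infty\le\eta$, then $g\circ Y$ passes Step 3.

Suppose $\operatorname{dist}^\eta_U(f,\mathcal P_s)>\beta$. With probability at least $0.99$, every set $\{w:|f(Yw)-g(w)|>\eta\}$ with $g\in\mathcal P_s$ has density above $\beta/2$. This follows from Lemma 3, and is immediate when $Y$ is the identity. By Lemma 2, the points $w_i$ miss one of these sets with probability at most

$$2^{(2r+3)s}e^{-\beta R/2}\le e^{-5}.$$

So the algorithm rejects with probability at least $0.98$. It makes $R=O(s^2(s+\log(1/\beta))/\beta)$ queries. Since $\varepsilon\ge\eta$, taking $\beta=\delta$ proves the theorem. □

### 4.1 Proof of Theorem 1

Let $k=K(2s,(\kappa-1)/2)+1$. Since $\kappa\ge3$, Lemma 1 gives $k\le2s+1$.

> **Algorithm 2: FINITE-PRECISION SPARSITY TESTER**
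>
> 1. Run UNIFORM-FIT$(\beta)$ with $\beta=2^{-k}/10$, and reject if it rejects.
> 2. Repeat the following $\lceil3/\delta\rceil$ times.
>    - Draw $x\sim D$ and a uniformly random linear map $Z:\mathbb F_2^k\to\mathbb F_2^n$.
>    - Query $f(x+Zw)$ for all $w\in\mathbb F_2^k$.
>    - Reject unless some $s$-sparse $g$ on $\mathbb F_2^k$ has $|f(x+Zw)-g(w)|\le\eta$ for all $w$.
> 3. Accept.

**Completeness.** If an $s$-sparse function is within $\eta$ of $f$ everywhere, its restrictions pass every check.

**Soundness.** Let $(f,D)$ be a NO instance.

*Case 1: $\operatorname{dist}^\eta_U(f,\mathcal P_s)>\beta$.* Step 1 rejects with probability at least $0.98$.

*Case 2: some $g^\star\in\mathcal P_s$ has $\operatorname{dist}^\eta_U(f,g^\star)\le\beta$.* With probability at least $1-e^{-3}$, some sample $x$ satisfies $|f(x)-g^\star(x)|>\varepsilon$. Consider the first such sample. For each $w\ne0$, the point $x+Zw$ is uniform. So with probability at least $1-2^k\beta=0.9$,

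$$|f(x+Zw)-g^\star(x+Zw)|\le\eta\quad\text{for all }w\ne0.$$

Assume this holds and that some $g$ passes the check at $x$. Then

$$h(w)=\frac{g(w)-g^\star(x+Zw)}{2\eta}$$

is $2s$-sparse and satisfies $|h(w)|\le1$ for $w\ne0$. Moreover $|h(0)|>(\varepsilon-\eta)/(2\eta)=(\kappa-1)/2$. Hence $h$ or $-h$ is a $(2s,(\kappa-1)/2)$-spike in dimension $k$, contrary to the choice of $k$. The algorithm therefore rejects with probability at least $0.9(1-e^{-3})>2/3$.

**Query complexity.** Since $\log(1/\beta)=O(s)$, Step 1 makes $O(2^ks^3)$ queries. Step 2 makes $O(2^k/\delta)$. All query points are determined by the samples and the random maps and points, so the tester is nonadaptive. □

## 5 The Lower Bounds

Both proofs hide the support of $D$ in a large cube, as is usual in distribution-free lower bounds (see Glasner and Servedio [2009]). Throughout, $N=n^3$, and $o(1)$ refers to $n\to\infty$.

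We construct a random YES instance and a random instance that is NO with probability $1-o(1)$. A correct tester distinguishes them with advantage $1/3-o(1)$. By averaging, we may assume that it is deterministic and receives all its $m$ samples at the start.

We compare each instance with an *ideal experiment*, whose oracle $f_0$ is determined by the samples and their labels. The tester's $q$ queries in the ideal experiment are then determined by the same data. A real run on those samples is identical to the ideal run unless $f\ne f_0$ at one of these $q$ points.

### 5.1 Proof of Theorem 2

Let $k=\min\{K(s,\kappa-1),\lfloor n/2\rfloor\}$ and $m=\lfloor n/(10\log n)\rfloor$, and suppose $q<2^k/10$. For large $n$,

$$(N+1)^{m+1}\le2^{n/2}.\tag{1}$$

Fix an $(s,\kappa-1)$-spike $h$ on $\mathbb F_2^k$, and put $A=\eta(h(0)+1)>\varepsilon$. All error terms below are uniform in $s\le n$ and in $\kappa$.

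**YES instances.** Choose a uniformly random linear surjection $L:\mathbb F_2^n\to\mathbb F_2^k$ and an independent uniform $\alpha\in\mathbb F_2^n$. Let $D$ be uniform on $H=\ker L$, and let

$$f=A\,\chi_\alpha\mathbf 1_H.$$

The $s$-sparse function $g(x)=\eta\,h(Lx)\chi_\alpha(x)$ satisfies $\|f-g\|_\infty\le\eta$.

**NO instances.** Choose independent uniform points $p_1,\dots,p_N\in\mathbb F_2^n$ and signs $b_1,\dots,b_N$. A sample from $D$ is $p_i$ for a uniform index $i$.

Call $T\subseteq[N]$ a *representation* of $z$ if $|T|\le m$ and $\sum_{i\in T}p_i=z$. Set $f(z)=A\prod_{i\in T}b_i$, where $T$ is the first representation of $z$ in some fixed order. Set $f(z)=0$ if there is none.

There are at most $(N+1)^m$ sets $T$. So, except with probability $N(N+1)^m2^{-n}=o(1)$, each $p_i$ has only the representation $\{i\}$, and then $f(p_i)=Ab_i$.

For $g\in\mathcal P_s$, put $\tau_g(x)=1$ if $|A-g(x)|\le\varepsilon$ and $\tau_g(x)=-1$ otherwise. Since $A>\varepsilon$, the inequality $|Ab_i-g(p_i)|\le\varepsilon$ forces $\tau_g(p_i)=b_i$. By Lemma 2 and Hoeffding's inequality, the probability that some $\tau_g$ predicts at least $2N/3$ of the signs is at most

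$$2^{(2n+3)s}e^{-N/18}=o(1).$$

Thus $\operatorname{dist}^\varepsilon_D(f,\mathcal P_s)>1/3$ with probability $1-o(1)$.

**The ideal experiment.** The samples $x_1,\dots,x_m$ form a uniformly random linearly independent tuple, with independent uniform signs $c_1,\dots,c_m$. The oracle is

$$f_0\Big(\sum_{j\in J}x_j\Big)=A\prod_{j\in J}c_j\quad(J\subseteq[m]),$$

and $f_0=0$ off the span of the samples.

In the YES instance, the samples are linearly independent except with probability $2^{m+k-n}=o(1)$. Conditioned on this, the pairs $(x_j,\chi_\alpha(x_j))$ have the ideal law, and $f=f_0$ on the span. Given these pairs, $H$ is uniform among the subspaces of codimension $k$ containing the span. A fixed point outside the span therefore lies in $H$ with probability

$$\frac{2^{n-k}-2^m}{2^n-2^m}\le2^{-k}.$$

The acceptance probability is thus within $q2^{-k}+o(1)$ of the ideal one.

In the NO instance, the sampled indices are distinct and the sampled points are linearly independent, except with probability $m^2/N+2^{m-n}=o(1)$. Conditioned on this, the sampled pairs $(p_i,b_i)$ have the ideal law, and the other points remain independent and uniform. If $f(z)\ne f_0(z)$, then $z$ has a representation containing an unsampled index. For fixed $z$, this has probability at most $(N+1)^m2^{-n}$. By (1) and $q\le2^{n/2}$, the acceptance probability is within $o(1)$ of the ideal one.

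The tester's advantage is at most $1/10+o(1)$, a contradiction. □

**Remark 2 (Rounding is already hard).** For $\lambda=\lceil\kappa\rceil$, the random spike in the proof of Lemma 1 has $h(0)=2\lambda$ and $|h|<1$ elsewhere. Use it above with $A=2\lambda\eta$. Then each YES function $f$ is exactly $g$ rounded to the nearest multiple of $2\eta$. So the bound $2^{\Omega(s/\kappa^2)}$ does not depend on adversarial errors.

**Remark 3 (Normalisation).** Fix $s$, $\kappa\ge2$ and $\varepsilon<1$, and let $n\to\infty$. Scale $h$ down so that $\varepsilon<A\le1$, and add the constant $c=(1-A^22^{-k})^{1/2}$ to both instances. The YES function then has mean square $1$ unless $\alpha\in H^\perp$, an event of probability $o(1)$. The NO function has mean square $c^2+o(1)<1$. Raise this to $1$ by changing its value at one uniformly random point, which the queries and the support of $D$ avoid with probability $1-o(1)$. The farness argument applies equally to $\mathcal P_{s+2}$. Hence the same lower bound holds for testing sparsity $s+1$ under the promise $\mathbb Ef^2=1$.

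### 5.2 Proof of Theorem 3

We need a Boolean function that is hard to approximate sparsely but easy to express with the help of a witness.

**Lemma 4.** *For every $\rho\in(0,1)$ there are integers $a,b,s$, a function $B:\mathbb F_2^a\to\{\pm1\}$, and an $s$-sparse $g_0:\mathbb F_2^a\times\mathbb F_2^b\to\mathbb R$ with the following properties.*

1. *For all $z$ and $w$, $g_0(z,w)\in\{0,2B(z)\}$.*
2. *Every $z$ has a witness $w(z)$ with $g_0(z,w(z))=2B(z)$.*
3. *No $s$-sparse $p$ satisfies $\|p-B\|_\infty\le\rho$.*

Scale so that $\eta=1$ and $\varepsilon=\kappa$. Apply Lemma 4 with $\rho=\kappa/3$, and set $\delta=2^{-a-1}$. Write points of $\mathbb F_2^n$ as $(z,y)\in\mathbb F_2^a\times\mathbb F_2^{n'}$, where $n'=n-a$. Suppose $m\le n/2$ and $q\le2^{n/2}$.

In both instances we choose $N$ *marked* points $(z_i,y_i)$, with the $z_i$ independent and uniform. The distribution $D$ returns the marked point with a uniform index, and

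$$f(z,y)=\begin{cases}3B(z)&\text{if }(z,y)\text{ is marked},\\ B(z)&\text{otherwise.}\end{cases}$$

**YES instances.** Choose a uniformly random linear surjection $L:\mathbb F_2^{n'}\to\mathbb F_2^b$. Choose each $y_i$ independently and uniformly from $L^{-1}(w(z_i))$. The function $g(z,y)=g_0(z,Ly)$ is $s$-sparse. It equals $2B(z)$ at marked points and lies in $\{0,2B(z)\}$ elsewhere. So $\|f-g\|_\infty=1$.

**NO instances.** Choose the $y_i$ independently and uniformly. For $g\in\mathcal P_s$, let

$$E_g=\{(z,y):|3B(z)-g(z,y)|>\kappa\}.$$

For each $y$, the function $g(\cdot,y)/3$ is $s$-sparse, so property 3 gives a $z$ with $(z,y)\in E_g$. Hence $E_g$ has density at least $2^{-a}=2\delta$. By Lemma 2 and Hoeffding's inequality, $D(E_g)>\delta$ for all $g$, except with probability

$$2^{(2n+3)s}e^{-2\delta^2N}=o(1).$$

Since $f=3B$ on the support of $D$, this makes $(f,D)$ a NO instance.

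**The ideal experiment.** The samples have independent uniform $z$-parts. Independently, their $y$-parts form a uniformly random linearly independent tuple. The oracle $f_0$ treats only the samples as marked.

In either real instance, the sampled indices are distinct with probability $1-o(1)$. Condition on distinct indices and on the $z$-parts of the samples. The law of the $y$-parts is invariant under $\mathrm{GL}(n',\mathbb F_2)$; in the YES case this holds because $L$ is uniform.

Given also $L$ in the YES case, the $y$-parts are independent, and each is uniform on a set of size at least $2^{n'-b}$. They are therefore linearly independent except with probability $2^{m+b-n'}=o(1)$. The group acts transitively on independent tuples, so the law of the samples is within $o(1)$ of the ideal law in total variation.

Given the samples and, in the YES case, $L$, each remaining marked point equals a fixed point with probability at most $2^{b-n'}$. So the ideal queries meet an unsampled marked point with probability at most $qN2^{b-n'}=o(1)$. Both acceptance probabilities are within $o(1)$ of the ideal one, a contradiction. □

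## 6 Conclusion

The polynomial relationship between uniform and distribution-free Fourier sparsity testing depends on the accuracy of the oracle. It holds when the error is at most about $\varepsilon/\sqrt s$. As the error grows to $\varepsilon/3$, the distribution-free cost rises to $2^{\Theta(s)}$. Beyond that point, dimension-free testing is impossible in general.

**The remaining logarithm.** We have not closed the factor $\log\kappa$ between the exponents. Suppose $\alpha_1,\dots,\alpha_s\in\mathbb F_2^k$ are the columns of a generator matrix of a code whose nonzero words all have weight within $s/(2\kappa)$ of $s/2$. Then $\frac\kappa s\sum_j\chi_{\alpha_j}$ is an $(s,\kappa-1)$-spike, so every dimension-free tester makes at least $2^k/10$ queries. A tester with $2^{o(s\log\kappa/\kappa^2)}$ queries would therefore improve the order of the linear programming bound for balanced codes [McEliece et al., 1977, Alon, 2009]. See Hsieh et al. [2026] for a recent account of that gap.

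**Running time.** Our results leave open how much precision a tester needs if it must also run in polynomial time.

## Appendix

### Proof of Lemma 1

For $\lambda<1$, the constant function $1$ is a spike in every dimension. Now let $\lambda\ge1$.

**Lower bounds.** Every function on $\mathbb F_2^{\lfloor\log s\rfloor}$ is $s$-sparse, which gives the first bound.

For the second, let $k=\lfloor s/(8\lambda^2)\rfloor-1$. We may assume $k\ge1$. Choose independent uniform $\alpha_1,\dots,\alpha_s\in\mathbb F_2^k$ and put $h=\frac{2\lambda}s\sum_j\chi_{\alpha_j}$, so that $h(0)=2\lambda$. For $x\ne0$, Hoeffding's inequality gives

$$\Pr[|h(x)|\ge1]\le2e^{-s/(8\lambda^2)}<2^{-k}.$$

Hence some choice has $|h(x)|<1$ for all $x\ne0$.

**Upper bounds.** Let $h$ be a spike on $\mathbb F_2^k$. It equals $h(0)>1$ on the subspace orthogonal to all its frequencies. That subspace must be $\{0\}$, so $k\le s$.

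For an integer $m\ge1$, the power $h^m$ has at most $T=\binom{s+m-1}m$ nonzero coefficients. By Cauchy–Schwarz and Parseval's identity,

$$h(0)^{2m}\le T\,\mathbb E[h^{2m}]\le T\big(2^{-k}h(0)^{2m}+1\big).$$

Consequently,

$$\lambda^{2m}\ge2T\quad\Longrightarrow\quad2^k<2T.\tag{2}$$

If $\lambda^2\ge2s$, take $m=1$ to get $2^k<2s$. If $\lambda^2<12$, the claimed general bound follows from $k\le s$.

In the remaining case $12\le\lambda^2<2s$, take $m=\lceil12s/\lambda^2\rceil$. Then

$$T\le\big(e(s/m+1)\big)^m\le(e\lambda^2/6)^m\le\lambda^{2m}/2.$$

By (2), $k<2m\log\lambda\le24s\lambda^{-2}\log\lambda+\log(2s)$. □

### Proof of Lemma 2

There are $2^{rs}$ ways to list $s$ frequencies. Once they are fixed, the set is determined by the signs, in $\{-,0,+\}$, of the $J=2^{r+1}$ quantities $g(x)-\varphi(x)\pm t$. These are affine functions of the coefficient vector in $\mathbb R^s$.

An arrangement of $J$ hyperplanes in $\mathbb R^s$ has at most $\sum_{i\le s}2^i\binom Ji\le(2J+1)^s$ faces. So each list of frequencies gives at most $2^{(r+3)s}$ sets. □

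### Proof of Lemma 3

Note that $M\ge32$ and $2^r\ge M^{16(s+1)}\ge M^{32}$.

**Step 1: A finite family of level sets.** The sets $\{f\le t\}$, for $t\in\mathbb R$, form a finite chain containing the empty set. For $0\le i\le M$, let $X_i$ be the largest of them with density at most $i/M$. A set $\{f\le t\}$ of density $\mu$ is contained in $X_{\lceil M\mu\rceil}$, whose density is at most $\mu+1/M$. Define $X'_j$ in the same way from the sets $\{f\ge t\}$.

Let $\Psi$ consist of the indicators of the sets $X_i\cap X'_j$. Then $|\Psi|\le4M^2$, and every bounded closed interval $I$ has some $\psi\in\Psi$ with

$$\mathbf 1[f\in I]\le\psi,\qquad\mathbb E\big[\psi-\mathbf 1[f\in I]\big]\le2/M.\tag{3}$$

Define

$$\Lambda=\{\alpha:|\widehat\psi(\alpha)|\ge M^{-4}\text{ for some }\psi\in\Psi\},\qquad u_\psi=\psi-\sum_{\alpha\in\Lambda}\widehat\psi(\alpha)\chi_\alpha.$$

Parseval's identity gives $|\Lambda|\le4M^{10}$ and $\sum_\alpha\widehat{u_\psi}(\alpha)^4\le M^{-8}$. Cauchy–Schwarz gives $\|u_\psi\|_\infty\le1+\sqrt{|\Lambda|}\le3M^5$.

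**Step 2: Good maps.** Let $\pi=Y^{\mathsf T}$, so that $\chi_\alpha\circ Y=\chi_{\pi\alpha}$.

**Claim 1.** *With probability at least $0.99$, all of the following hold.*

*(i) The map $\pi$ is onto.*

*(ii) No nonzero vector that is a sum of at most $s+1$ elements of $\Lambda$ lies in $\ker\pi$.*

*(iii) For every $\psi\in\Psi$, all Fourier coefficients of $u_\psi\circ Y$ have magnitude at most $1/M$.*

*Proof.* Part (i) fails with probability at most $2^{r-n}\le2^{-10}$. Part (ii) fails with probability at most $(|\Lambda|+1)^{s+1}2^{-r}\le M^{-10}$.

For (iii), write $u=u_\psi$ and use the identity

$$\sum_a\widehat{u\circ Y}(a)^4=\mathop{\mathbb E}_{w_1,w_2,w_3}\big[u(Yw_1)\,u(Yw_2)\,u(Yw_3)\,u(Y(w_1+w_2+w_3))\big].$$

If $w_1,w_2,w_3$ are linearly independent, their images are independent and uniform. The expectation of the product over $Y$ is then $\sum_\alpha\widehat u(\alpha)^4$. They are dependent with probability at most $7\cdot2^{-r}$. Hence

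$$\mathbb E_Y\sum_a\widehat{u\circ Y}(a)^4\le M^{-8}+7\cdot2^{-r}\cdot81M^{20}\le2M^{-8}.$$

By Markov's inequality and a union bound, (iii) fails with probability at most $4M^2\cdot2M^{-4}\le1/128$. The three failure probabilities sum to less than $0.01$. □

**Step 3: Lifting the frequencies.** Fix a map $Y$ as in Claim 1, and let $g$ be any $s$-sparse function on $\mathbb F_2^r$. Let $V$ be the span of its frequencies, so $\dim V\le s$.

Choose a maximal independent subset $a_1,\dots,a_e$ of $V\cap\pi(\Lambda)$, and extend it to a basis of $V$. For $i\le e$, choose a preimage of $a_i$ in $\Lambda$. For the other basis vectors choose any preimages, which exist by (i). This defines a linear map $\sigma:V\to\mathbb F_2^n$ with $\pi\sigma=\mathrm{id}$.

Suppose $a\in V$ equals $\pi\alpha$ for some $\alpha\in\Lambda$. Then $a$ lies in the span of $a_1,\dots,a_e$. So $\alpha+\sigma a$ is a sum of at most $s+1$ elements of $\Lambda$, and it lies in $\ker\pi$. By (ii), $\alpha=\sigma a$.

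Thus, for $a\in V$, the only possible element of $\Lambda\cap\pi^{-1}(a)$ is $\sigma a$. It follows that

$$\widehat{\psi\circ Y}(a)=\widehat\psi(\sigma a)\,\mathbf 1[\sigma a\in\Lambda]+\widehat{u_\psi\circ Y}(a).$$

By (iii) and the definition of $\Lambda$,

$$\big|\widehat{\psi\circ Y}(a)-\widehat\psi(\sigma a)\big|\le2/M\qquad(a\in V,\ \psi\in\Psi).\tag{4}$$

**Step 4: Comparing the fits.** Put $G=\sum_{a\in V}\widehat g(a)\chi_{\sigma a}$, which is $s$-sparse. For each linear functional $\ell:V\to\mathbb F_2$, define

$$C_\ell=\{w:\langle a,w\rangle=\ell(a)\ \forall a\in V\},\qquad C'_\ell=\{x:\langle\sigma a,x\rangle=\ell(a)\ \forall a\in V\}.$$

These sets partition $\mathbb F_2^r$ and $\mathbb F_2^n$, respectively. The function $g$ on $C_\ell$ and the function $G$ on $C'_\ell$ take the same constant value $v_\ell$. Moreover,

$$\mathbf 1_{C_\ell}=\mathop{\mathbb E}_{a\in V}(-1)^{\ell(a)}\chi_a,\qquad\mathbf 1_{C'_\ell}=\mathop{\mathbb E}_{a\in V}(-1)^{\ell(a)}\chi_{\sigma a}.$$

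Take $\psi$ from (3) for the interval $I=[v_\ell-\eta,v_\ell+\eta]$. By (3) and (4),

$$\Pr_w[w\in C_\ell,\ f(Yw)\in I]\le\mathbb E[(\psi\circ Y)\mathbf 1_{C_\ell}]\le\mathbb E[\psi\mathbf 1_{C'_\ell}]+\frac2M\le\Pr_x[x\in C'_\ell,\ f(x)\in I]+\frac4M.$$

Summing over the at most $2^s$ functionals gives

$$\operatorname{dist}^\eta_U(f,G)\le\operatorname{dist}^\eta_U(f\circ Y,g)+2^{s+2}/M.$$

The last term is at most $\beta/2$, and $g$ was arbitrary. □

### Proof of Lemma 4

The *approximate degree* $\widetilde{\deg}(F)$ of a Boolean function is the least degree of a real polynomial within $1/3$ of $F$ on the cube. A *certificate* is a partial assignment that determines the value of $F$. We use two published results.

- There is a DNF $F_0$ on $t$ variables, of width $O(\log t)$, with $\widetilde{\deg}(F_0)=\Omega(t^{2/3})$ [Bun and Thaler, 2017, Theorem 4 with $k=1$].
- For every Boolean function $F_1$, $\widetilde{\deg}(\mathrm{OR}_t\circ F_1)=\Omega(\sqrt t\,\widetilde{\deg}(F_1))$ [Ben-David et al., 2018]. By negation, the same holds for $\mathrm{AND}_t$.

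Let $F=\mathrm{AND}_t\circ F_0$, a function of $t^2$ bits, written with values in $\{\pm1\}$. Then $\widetilde{\deg}(F)=\Omega(t^{7/6})$. Every input extends a certificate of size at most $C=O(t\log t)$: either one satisfied term from each block, or one entire unsatisfied block. A separation with this exponent is due to Aaronson et al. [2016].

**The construction.** We use the selector of Krause and Pudlák [1997]. Let $\operatorname{sel}(u,v,c)$ equal $u$ if $c=0$ and $v$ if $c=1$. Put $a=3t^2$. Apply the selector to each triple of coordinates to get $\operatorname{Sel}:\mathbb F_2^a\to\mathbb F_2^{t^2}$, and let $B=F\circ\operatorname{Sel}$.

There are at most $(2t^2+1)^C$ certificates of size at most $C$. List them as $(\gamma_w)_{w\in\mathbb F_2^b}$, allowing repetitions, where $b=\lceil C\log(2t^2+1)\rceil$. Write $F(\gamma)$ for the value that $\gamma$ certifies, and set

$$g_0(z,w)=2F(\gamma_w)\cdot\mathbf 1[\operatorname{Sel}(z)\text{ extends }\gamma_w].$$

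Properties 1 and 2 hold by construction.

The function $(-1)^{\operatorname{sel}}$ is $4$-sparse, so the indicator that a selector has a given value is $5$-sparse. Hence $g_0(\cdot,w)$ is $5^C$-sparse for each $w$. The indicator of each of the $2^b$ values of $w$ is $2^b$-sparse. So $g_0$ is $s$-sparse for $s=4^b5^C$, and $\log s=O(t\log^2t)$.

**Property 3.** Suppose $p$ is $s$-sparse and $\|p-B\|_\infty\le\rho$. Then $\|\widehat p\|_1\le\sqrt s\,\|p\|_2\le2\sqrt s$.

By the Weierstrass theorem there is a polynomial $P$, depending only on $\rho$, such that $|P(y)-\operatorname{sign}y|\le1/4$ whenever $1-\rho\le|y|\le1+\rho$. Put $p'=P\circ p$. The spectral norm is submultiplicative, so

$$\|p'-B\|_\infty\le1/4,\qquad\log\|\widehat{p'}\|_1=O_\rho(\log s).$$

Define $\bar p(x)=\mathbb E[p'(z)\mid\operatorname{Sel}(z)=x]$ for uniform $z$. Then $\|\bar p-F\|_\infty\le1/4$.

The triples remain independent under this conditioning. Given $\operatorname{sel}(u,v,c)=x_i$, a nontrivial character of $(u,v,c)$ has mean $\pm\frac12(-1)^{x_i}$ if it involves exactly one of $u$ and $v$, and mean $0$ otherwise. So every character of $z$ averages either to zero or to $\pm2^{-j}$ times a character of degree $j$ in $x$.

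Deleting the terms of $\bar p$ of degree at least $d$ therefore changes it by at most $2^{-d}\|\widehat{p'}\|_1$ at every point. For $d=\lceil\log(12\|\widehat{p'}\|_1)\rceil$, the resulting polynomial is within $1/4+1/12=1/3$ of $F$. Hence

$$\widetilde{\deg}(F)=O_\rho(t\log^2t).$$

For $t$ sufficiently large in terms of $\rho$, this contradicts $\widetilde{\deg}(F)=\Omega(t^{7/6})$. □
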